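# Finite-step control Lyapunov functions as running costs: stabilizing horizons of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) without terminal conditions whose running cost is a $\mathcal K_\infty$-rescaling of a finite-step control Lyapunov function (fs-CLF) with step size $M$. The optimal control problems are assumed to be solved globally. Let $D$ be the number of $M$-step decays needed to undo one overshoot of the fs-CLF, maximized over all levels. If $D$ is finite, an explicit staircase rescaling gives global asymptotic stability for every horizon $N\ge 5MD$. Conversely, for $M\ge2$ there is a system with the same decay and overshoot bounds for which no rescaling is stabilizing with any horizon $N\le MD$. For linear bounds with a fixed decay factor and overshoot factor $d$, the known sufficient horizon of order $d\ln d$ drops to the optimal order $\ln d$. Powers of the fs-CLF cannot attain this order in the worst case.

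## 1. Introduction

A control Lyapunov function certifies stabilizability, but it is usually hard to find. The search becomes easier if a decrease is required only after $M$ steps. For exponentially stable systems, every norm has this property when $M$ is large [2]. The corresponding notion for control systems is the *finite-step control Lyapunov function* (fs-CLF). Such a function $V$ comes with two bounds. Suitable inputs take it from the level $r$ to at most $\alpha(r)<r$ in $M$ steps, and it stays below $\kappa(r)$ on the way.

Noroozi, Geiselhart, Grüne and Wirth [1] proposed to use $V$ as the running cost of classic MPC, with no terminal or contractive conditions. Their main theorem on this scheme [1, Section 4.3] has three parts.

- If $\alpha(r)=cr$ and $\kappa(r)=dr$, the scheme is asymptotically stabilizing for
$$N>2+\frac{\ln(\gamma-1)}{\ln\gamma-\ln(\gamma-1)},\qquad \gamma=\frac{Md}{1-c}.\tag{1}$$
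This horizon grows like $\gamma\ln\gamma$.
- If $\alpha$ is linear and $\kappa$ is bounded by powers of $r$, the scheme is semiglobally practically stabilizing.
- In general, it is semiglobally practically stabilizing once $V$ is replaced by $\rho\circ V$ for a suitable $\rho\in\mathcal K_\infty$.

In this paper we determine what the freedom to choose $\rho$ can achieve. The answer depends on the least integer $D$ with $\kappa\circ\alpha^D<\mathrm{id}$, where $D=\infty$ if there is none. As in [1], the controller is assumed to compute global minimizers. Our results are as follows.

a) If $D<\infty$, an explicit $\rho$ gives global asymptotic stability for all $N\ge5MD$ (Theorem 9). For linear bounds, (1) is thereby replaced by
$$N\ge5M\Big(\Big\lfloor\frac{\ln d}{\ln(1/c)}\Big\rfloor+1\Big).$$

b) For $M\ge2$, a single system with the given bounds defeats every $\rho$ and every $N\le MD$ (Theorem 10). Hence the horizon in a) is worst-case optimal up to the factor $5$, and the condition $D<\infty$ is necessary.

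c) For linear $\alpha$ and power-type $\kappa$, a rescaling makes the residual level as small as $\exp(-N^{1-\varepsilon}/C)$ (Theorem 9(iii)). Without rescaling, this level can decay only polynomially in $N$ (Remark 12).

The function $\rho$ is a staircase whose plateaus are wide enough to contain one overshoot. Powers of $V$ are not a substitute: for linear bounds with $M\ge2$ and $cd\ge1$, they need a worst-case horizon of order at least $MD\ln(MD)$ (Proposition 13).

The closest earlier analysis is that of Grüne [4] and of Grüne, Pannek, Seehafer and Worthmann [5], which was extended to detectable costs and terminal costs in [6]. For a *given* running cost with linear, submultiplicative controllability bounds, it provides a tight stability criterion. The idea of treating the cost as a design parameter also appears there, including a nonlinear rescaling in an example [5, Section 5]. Two of our arguments build on this literature. Lemma 6 replaces the tail of an optimal trajectory, as in [3, 4]. The first step of Proposition 13 adapts the idea of the counterexample in [4, Theorem 5.3]. Short horizons can also be obtained by changing the scheme, through contraction mechanisms or flexible steps [1, 7, 9, 12], time-varying weights [8], or finite-tail costs [10, 11]. We keep the classic scheme, and our lower bounds do not concern these variants.

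Section 2 fixes notation. Section 3 recalls fs-CLFs and introduces the index $D$. Section 4 contains the design, the stability theorem and the lower bounds. Section 5 concludes.

## 2. Notation

We write $\mathbb N$ and $\mathbb N^*$ for the nonnegative and the positive integers, and $|\cdot|$ for the Euclidean norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. For $\alpha\in\mathcal K_\infty$ and $n\in\mathbb Z$, the $n$th iterate of $\alpha$ is $\alpha^n$. The relation $\alpha<\mathrm{id}$ means $\alpha(r)<r$ for all $r>0$. Empty sums equal $0$.

## 3. Preliminaries

### 3.1. Finite-step control Lyapunov functions

Consider the system
$$x(t+1)=g(x(t),u(t)),\qquad t\in\mathbb N,\tag{2}$$
where $x\in\mathcal X\subseteq\mathbb R^{n_x}$, $u\in\mathcal U\subseteq\mathbb R^{n_u}$, and $g:\mathcal X\times\mathcal U\to\mathbb R^{n_x}$ is continuous. Its solutions are denoted by $x(\cdot,\xi,\mathbf u)$. A control sequence $\mathbf u$ is *admissible* for $\xi\in\mathcal X$ if it takes values in $\mathcal U$ and the solution stays in $\mathcal X$. The target set is $\mathcal A=\omega^{-1}(0)\neq\emptyset$, where the *measurement function* $\omega:\mathbb R^{n_x}\to\mathbb R_{\ge0}$ is continuous.

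**Definition 1.** Let $M\in\mathbb N^*$ and $\alpha,\kappa\in\mathcal K_\infty$ with $\alpha<\mathrm{id}\le\kappa$. Let $V$ be continuous with $\underline\alpha\circ\omega\le V\le\overline\alpha\circ\omega$ for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$. We call $V$ a *fs-CLF with data* $(M,\alpha,\kappa)$ if every $\xi\in\mathcal X$ has an admissible $\mathbf u\in\mathcal U^M$ with
$$V(x(j,\xi,\mathbf u))\le\kappa(V(\xi))\quad(0\le j<M),\qquad V(x(M,\xi,\mathbf u))\le\alpha(V(\xi)).$$

Every fs-CLF in the sense of [1] has such data. It suffices to take for $\kappa$ the maximum of $\mathrm{id}$ and the function $\hat\kappa$ of [1, Section 4.3].

Concatenating these control sequences yields, for each $\xi\in\mathcal X$, a solution $y$ in $\mathcal X$ with $y(0)=\xi$ and
$$V(y(t))\le\kappa\circ\alpha^{\lfloor t/M\rfloor}(V(\xi)),\qquad t\in\mathbb N.\tag{3}$$
We call $y$ the *reference trajectory* from $\xi$. It is used only in proofs, and the controller does not need to know it.

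### 3.2. The recovery index

**Definition 2.** The *recovery index* of the data at the level $r>0$ is
$$D(r):=\min\{n\in\mathbb N:\ \kappa(\alpha^n(r))<r\}.$$
For $\Delta\in(0,\infty]$ we put $D_\Delta:=\sup\{D(r):r\in\mathbb R,\ 0<r\le\Delta\}$.

Since $\kappa\ge\mathrm{id}$ and $\alpha^n(r)\to0$, we have $1\le D(r)<\infty$. The number $MD(r)$ is the time at which the bound (3) falls below the initial level $r$. The index $D$ of the introduction is $D_\infty$.

The function $D(\cdot)$ is bounded on compact subsets of $(0,\infty)$. Hence $D_\Delta$ is finite for all finite $\Delta$ if $\alpha(r)\le cr$ and $\kappa(r)\le dr$ hold near zero with $c<1$. For *linear data*, meaning $\alpha(r)=cr$ and $\kappa(r)=dr$ with $0<c<1\le d$, the index is the constant
$$D=\Big\lfloor\frac{\ln d}{\ln(1/c)}\Big\rfloor+1.\tag{4}$$

## 4. Classic MPC with Rescaled fs-CLFs

### 4.1. The MPC scheme

**Problem 3.** Let $V$ be a fs-CLF for (2), let $\rho\in\mathcal K_\infty$, and put $\ell:=\rho\circ V$. Given $N\in\mathbb N^*$ and $\xi\in\mathcal X$, minimize
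$$\sum_{i=0}^{N-1}\ell(x(i,\xi,\mathbf u))$$
over all $\mathbf u\in\mathcal U^N$ that are admissible for $\xi$.

The problem is feasible by (3). We denote its optimal value by $V_N(\xi)$. Following [1], we assume throughout that the minimum is attained. This holds, for example, if $\mathcal U$ is compact and $\mathcal X$ is closed.

**Algorithm 4.** At each time $t\in\mathbb N$:

1. Measure $x(t)$.
2. Compute a minimizer of Problem 3 for $\xi=x(t)$.
3. Apply its first element to (2).

A *closed-loop solution* is any trajectory produced in this way, whichever minimizers are selected.

**Definition 5.** Let $\Delta\in(0,\infty]$ and $\mathcal X_\Delta:=\{\xi\in\mathcal X:V(\xi)\le\Delta\}$. Algorithm 4 is *asymptotically $\omega$-stabilizing on* $\mathcal X_\Delta$ if there is $\beta\in\mathcal{KL}$ such that every closed-loop solution starting in $\mathcal X_\Delta$ satisfies
$$\omega(x(t))\le\beta(\omega(x(0)),t),\qquad t\in\mathbb N.$$

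### 4.2. fs-CLF-based staircase costs

Fix data $(M,\alpha,\kappa)$ and a number $r_0>0$. We define levels $r_k$ and integers $n_k\ge1$, for $k\in\mathbb Z$, by
$$\begin{aligned}n_k&:=D(r_{k+1}),& r_k&:=\alpha^{n_k}(r_{k+1})&&\text{for }k<0,\\ n_k&:=D(\kappa(r_k)),& r_{k+1}&:=\alpha^{-n_k}(r_k)&&\text{for }k\ge0.\end{aligned}$$
For all $k$ we then have
$$r_k=\alpha^{n_k}(r_{k+1}),\qquad r_k\le\kappa(r_k)<r_{k+1}.\tag{5}$$
For $k<0$ the strict inequality is the definition of $D$. For $k\ge0$ that definition gives $\alpha^{n_k}(\kappa(r_k))<r_k$, which is equivalent to it. In both cases $n_k=D(r)$ for some $r\in[r_k,r_{k+1}]$. As $\alpha$ has no positive fixed point, $r_k\to0$ for $k\to-\infty$ and $r_k\to\infty$ for $k\to\infty$.

Take $\eta>0$ and $\theta>1+\eta$, and put $\bar r_k:=(\kappa(r_k)+r_{k+1})/2$. The *staircase* is defined by
$$\rho(0)=0,\qquad\rho(r_k)=\theta^k,\qquad\rho(\bar r_k)=\Big(1+\frac{\eta}{Mn_{k-1}}\Big)\theta^k,\tag{6}$$
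with linear interpolation between consecutive nodes. It belongs to $\mathcal K_\infty$ and is almost constant on each interval $[r_k,\kappa(r_k)]$. Throughout this subsection, $\ell=\rho\circ V$ with this $\rho$.

By (3) and (5), the reference trajectory from a state with $V(\xi)\le r_m$ satisfies, for every $i\in\mathbb N$,
$$V(y(t))\le\kappa(r_{m-i})\qquad\text{if }t\ge M(n_{m-1}+\dots+n_{m-i}).\tag{7}$$

The first lemma explains the purpose of the plateaus. If a prediction reaches the level $r_k$ at some positive time, it can be prolonged by one step at a price of about $\theta^k$. The size of the overshoot does not enter this price.

**Lemma 6.** *Let $x(0),\dots,x(N-1)$ be a solution of (2) in $\mathcal X$, and suppose that $V(x(j))\le r_k$ for some $j\in\{1,\dots,N-1\}$. Then*
$$V_N(x(1))\le\sum_{i=1}^{N-1}\ell(x(i))+(1+\eta)\theta^k.$$

*Proof.* Let $j$ be the *largest* such index. Then
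$$\sum_{i=j+1}^{N-1}\ell(x(i))\ge(N-1-j)\theta^k.$$
Let $y$ be the reference trajectory from $x(j)$. By (6) and (7), $\ell(y(t))\le\theta^k+\eta\theta^k/(Mn_{k-1})$ for all $t$. For $t\ge Mn_{k-1}$ we even have $V(y(t))\le\kappa(r_{k-1})<r_k$, so that $\ell(y(t))\le\theta^k$. Therefore
$$\sum_{t=1}^{N-j}\ell(y(t))\le(N-j+\eta)\theta^k\le\sum_{i=j+1}^{N-1}\ell(x(i))+(1+\eta)\theta^k.$$
The trajectory $x(1),\dots,x(j),y(1),y(2),\dots$ is feasible for Problem 3 at $x(1)$. Its cost gives the claim. ∎

It remains to force optimal predictions down to a lower plateau. To this end, we consider integers $T\ge1$ and $L\ge4$ with
$$(1+\eta)\Big(T\sum_{i=0}^{L-1}\theta^{2-i}-\theta^2\Big)\le LT-1.\tag{8}$$
For every $T$, each of the following choices satisfies (8) and $\theta>1+\eta$:

- **(P1)** $L=5$, $\theta=1+\delta$, $\eta=\delta^2$, where $\delta=1/(5T)$;
- **(P2)** $L=6$, $\theta=5/4$, $\eta=1/25$;
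- **(P3)** any $\theta\ge2$, with $\eta=1/2$ and $L=\lceil3\theta^2\rceil$.

For (P1), the sum in (8) equals $5+\delta^2/\theta+\delta^2(\theta+1)^2/\theta^2\le5+5\delta^2$. Since $\theta^2\ge1+2\delta$ and $5T\delta^2=\delta$, the left side of (8) is at most $(1+\delta^2)(5T-1-\delta)\le5T-1$. For (P2) the sum equals $5.7645$, and for (P3) it is below $2\theta^2$. In both cases its product with $1+\eta$ is at most $L$, which implies (8).

**Lemma 7.** *Assume (8) and $N\ge LT$. Let $m\in\mathbb Z$ be such that $Mn_k\le T$ for $m-L<k<m$. Then every $\xi\in\mathcal X$ with $V(\xi)\le r_m$ satisfies*
$$V_N(\xi)-\ell(\xi)\le(N-1)\theta^{m-2}.\tag{9}$$

*Proof.* Let $y$ be the reference trajectory from $\xi$. By (6) and (7),
$$\ell(y(t))\le(1+\eta)\theta^{m-i}\qquad\text{for }t\ge iT,\ 0\le i\le L-1.$$
Together with (8), this gives $\sum_{t=1}^{LT-1}\ell(y(t))\le(LT-1)\theta^{m-2}$. For $t\ge LT$ we have $\ell(y(t))\le\theta^{m-L+2}\le\theta^{m-2}$. Summing up to $t=N-1$ proves (9). ∎

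The two lemmas combine into a closed-loop estimate. We use the conventions $r_{-\infty}=\theta^{-\infty}=0$ and $r_\infty=\theta^\infty=\infty$.

**Proposition 8.** *Assume (8) and $N\ge LT$. Let $k_-<k_+$ be elements of $\mathbb Z\cup\{\pm\infty\}$, and suppose that $Mn_k\le T$ for all integers $k$ with $k_--L<k<k_+$. Put $\nu:=1-(1+\eta)/\theta\in(0,1)$. Then every closed-loop solution with $V(x(0))\le r_{k_+}$ satisfies*
$$\ell(x(t))\le N\max\big\{(1-\nu/N)^t\,\ell(x(0)),\ \theta^{k_-}\big\},\qquad t\in\mathbb N.\tag{10}$$

*Proof.* Let $\xi^+$ denote the successor of $\xi$ under any minimizer. Suppose that (9) holds for some $\xi$ and some integer $m$. Then one of the predicted states at the times $1,\dots,N-1$ has cost at most $\theta^{m-2}$, and hence level at most $r_{m-2}$. Lemma 6 gives
$$V_N(\xi^+)\le V_N(\xi)-\ell(\xi)+(1-\nu)\theta^{m-1}.\tag{11}$$

Put $R_m:=\theta^m+(N-1)\theta^{m-2}$. Lemma 7 applies to all integers $m\in[k_-,k_+]$. In particular, $V_N(x(0))\le R_{k_+}$. Now consider any $\xi\in\mathcal X$ with $V_N(\xi)\le R_{k_+}$.

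*Case 1: $V(\xi)>r_{k_-}$.* We claim that there is an integer $m$ for which (9) holds and $\ell(\xi)>\theta^{m-1}$. If $V(\xi)\le r_{k_+}$, choose $m$ with $r_{m-1}<V(\xi)\le r_m$ and use Lemma 7. Otherwise $k_+$ is finite and $\ell(\xi)>\theta^{k_+}$. Then $V_N(\xi)\le R_{k_+}$ gives (9) with $m=k_+$.

With this $m$, (9) implies $V_N(\xi)\le N\ell(\xi)$, and (11) implies
$$V_N(\xi^+)\le V_N(\xi)-\nu\ell(\xi)\le(1-\nu/N)V_N(\xi).$$

*Case 2: $V(\xi)\le r_{k_-}$.* Here both $V_N(\xi)$ and $V_N(\xi^+)$ are at most $R_{k_-}$. For finite $k_-$, this follows from (9) and (11) with $m=k_-$. For $k_-=-\infty$ we have $V(\xi)=0$, so $V_N(\xi)=0$ by (3). As $N\ge2$, it follows that $V(\xi^+)=0$ and $V_N(\xi^+)=0$.

In both cases $V_N(\xi^+)\le R_{k_+}$, so the argument can be repeated. Induction yields
$$V_N(x(t))\le\max\{(1-\nu/N)^tN\ell(x(0)),\ R_{k_-}\}.$$
Since $\ell\le V_N$ and $R_{k_-}\le N\theta^{k_-}$, we obtain (10). ∎

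We can now state the main result.

**Theorem 9.** *Let $V$ be a fs-CLF for (2) with data $(M,\alpha,\kappa)$, and assume that the minima in Problem 3 are attained.*

*(i) Let $\Delta\in(0,\infty]$ and $D_\Delta<\infty$. There is $\rho\in\mathcal K_\infty$, depending only on the data and $\Delta$, such that Algorithm 4 is asymptotically $\omega$-stabilizing on $\mathcal X_\Delta$ for all*
$$N\ge5MD_\Delta.$$

*(ii) For linear data, statement (i) holds on all of $\mathcal X$ with $D_\infty=D$ from (4). Moreover, for each $N\ge5MD$ there is $K$ such that all closed-loop solutions satisfy*
$$V(x(t))\le K\,c^{\,2Dt/(3N)}\,V(x(0)).$$

*(iii) Let $\alpha(r)=cr$ and $\kappa(r)=q\max\{r^a,r^b\}$ with $0<c<1\le q$ and $0<a<1<b$. For each $\varepsilon\in(0,1)$ there are $\rho\in\mathcal K_\infty$ and $C,N_0>0$, depending only on the data and $\varepsilon$, with the following property. For each $N\ge N_0$ there is $\beta_N\in\mathcal{KL}$ such that all closed-loop solutions with $V(x(0))\le e^{N/C}$ satisfy*
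$$V(x(t))\le\max\big\{\beta_N(V(x(0)),t),\ \exp(-N^{1-\varepsilon}/C)\big\}.$$

Every power-type bound allowed in [1] is majorized by one of the form used in (iii).

*Proof.* (i) Let $T=MD_\Delta$ and $k_-=-\infty$, and use (P1). If $\Delta<\infty$, take $r_0=\Delta$ and $k_+=0$. If $\Delta=\infty$, take $r_0=1$ and $k_+=\infty$. In both cases $n_k\le D_\Delta$ for all $k<k_+$. By Proposition 8, Definition 5 holds with
$$\beta(s,t)=\underline\alpha^{-1}\circ\rho^{-1}\big(N(1-\nu/N)^t\rho(\overline\alpha(s))\big).$$

(ii) Here $r_k=c^{-kD}$. With $p:=\ln\theta/(D\ln(1/c))$ we have $r_k^p=\theta^k$. Hence $\theta^{-1}r^p\le\rho(r)\le\theta r^p$ for all $r$, and (10) gives
$$V(x(t))\le(N\theta^2)^{1/p}e^{-\nu t/(pN)}V(x(0)).$$
The claim follows because $\nu/\ln\theta\ge(1-\delta)/(1+\delta)\ge2/3$.

(iii) Take $r_0=1$ and use (P3) with $\theta=\max\{2,a^{-1/\varepsilon}\}$. The resulting $\rho$ depends on neither $T$ nor $N$. All constants below depend only on the data and $\varepsilon$.

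We first estimate the levels. From $\kappa(c^nr)\le qc^{na}\max\{r^a,r^b\}$ we obtain
$$D(r)\le C_1(1+|\ln r|).$$
For $k\ge0$ we have $n_k=D(qr_k^b)$, and therefore $\ln r_{k+1}\le C_2(1+\ln r_k)$. For the lower levels, put $s_i:=-\ln r_{-i}$, $i\in\mathbb N$. The minimality in Definition 2 gives
$$\kappa(r_{-i-1})<r_{-i}\le\kappa(r_{-i-1}/c).$$
Both arguments of $\kappa$ are at most $1$, so
$$s_i<as_{i+1}\le s_i+\ln q+a\ln(1/c).$$
Thus $a^is_i$ is increasing and bounded. For $i\ge1$ it lies between two positive constants.

Let $N$ be large, and put $T:=\lfloor N/L\rfloor$ and $\Lambda:=T/(MC_1)-1$. Then $\Lambda$ is of order $N$. Let $k_+$ be the largest integer with $\ln r_{k_+}\le\Lambda$, let $I$ be the largest integer with $s_I\le\Lambda$, and put $k_-:=L-I$. By maximality, $\ln r_{k_+}\ge N/C_3$ and $a^{-I}\ge N/C_3$. In particular, $k_-<0\le k_+$.

For $-I\le k<k_+$ we have $[r_k,r_{k+1}]\subseteq[e^{-\Lambda},e^\Lambda]$. Hence $Mn_k\le MC_1(1+\Lambda)=T$, and Proposition 8 applies.

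It remains to bound the residual term in (10). With $h:=\lceil\log_\theta N\rceil$ we have $a^{-h}\le\theta^{\varepsilon h}\le(\theta N)^\varepsilon$. Hence $a^{-(I-L-h)}\ge N^{1-\varepsilon}/C_4$, and $I-L-h\ge1$ for large $N$. It follows that
$$\rho^{-1}(N\theta^{k_-})\le r_{k_-+h}=\exp(-s_{I-L-h})\le\exp(-N^{1-\varepsilon}/C_5).$$
The assertion holds with $C=\max\{C_3,C_5\}$ and $\beta_N(s,t)=\rho^{-1}(N(1-\nu/N)^t\rho(s))$. ∎

### 4.3. Lower bounds for arbitrary rescalings

We now show that no other rescaling does substantially better. The counterexamples are *ray systems*, which are built as follows.

Take a finite or countable set of *modes*. Assign to the modes $\mu$ distinct unit vectors $e_\mu$ of the form $(\cos(1/i),\sin(1/i))$ with $i\in\mathbb N^*$, and write $[r,\mu]:=re_\mu$. The set $\mathcal X\subset\mathbb R^2$ consists of all these points with $r\ge0$. Each mode has one, two or three *moves* of the form $[r,\mu]\to[\varphi(r),\mu']$. The functions $\varphi\ge0$ are continuous and have a common $\mathcal K_\infty$ upper bound. The input $u\in\mathcal U=\{0,1,2\}$ selects a move, with repetitions if there are fewer than three.

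Every nonzero state has a neighborhood that meets only its own ray. The common bound gives continuity at the origin. Thus $g$ is continuous, and it is also $\mathcal K$-bounded as required in [1]. Minimizers exist because $\mathcal U$ is finite. We always take $V=\omega=|\cdot|$, so that $\mathcal A=\{0\}$.

**Theorem 10.** *For any data $(M,\alpha,\kappa)$ with $M\ge2$, there is a ray system for which $V$ is a fs-CLF with these data and the following holds. For every $\rho\in\mathcal K_\infty$, every $r>0$ and every $N\le MD(r)$, Algorithm 4 has a constant closed-loop solution with $V=r$. If $2\le N\le M(D(r)-1)$, this is the only closed-loop solution from its initial state.*

*Proof.* The modes are $P_j$ for $j\ge0$, $F_j$ for $0\le j<M$, and $W_j$ for $j\ge1$. The moves of the first two families are
$$\begin{aligned}
[r,P_j]&\to[\alpha(r),P_{j-1}]&&\text{if }j\ge2,\ M\mid j,\\
[r,P_j]&\to[r,P_{j-1}]&&\text{if }j\ge2,\ M\nmid j,\\
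[r,P_1]&\to[\kappa(r),P_0],\\
[r,P_M]&\to[\kappa(\alpha(r)),F_{M-1}]&&\text{(a second move of }P_M),\\
[r,F_{M-1}]&\to[\kappa^{-1}(r),F_{M-2}],\\
[r,F_j]&\to[r,F_{j-1}]&&\text{if }1\le j\le M-2.
\end{aligned}$$
The modes $P_0$ and $F_0$ lead to the origin. The mode $W_j$ has all moves of $P_j$, and in addition the *waiting* move $[r,W_j]\to[r,W_j]$.

We check Definition 1 at a state of norm $r$.

- From $P_j$ with $j>M$, the next $M$ moves apply $\alpha$ exactly once and otherwise preserve the norm.
- From $P_M$, the second move leads to the $M$ norms $\kappa(\alpha(r)),\alpha(r),\dots,\alpha(r)$.
- From $P_j$ or $F_j$ with $j<M$, the origin is reached within $M$ steps, and the norm never exceeds $\kappa(r)$.
- From $W_j$, we proceed as from $P_j$.

Hence $V$ is a fs-CLF with the given data.

For $N=1$ every input is optimal, so waiting forever is a closed-loop solution. Let $2\le N\le MD(r)$, and put $j:=N-1$ and $v:=\alpha^{\lfloor j/M\rfloor}(r)$. Since $\lfloor j/M\rfloor<D(r)$, we have $\kappa(v)\ge r$.

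Consider the predictions from $[r,W_j]$ that do not begin by waiting. One of them follows the modes $P_{j-1},\dots,P_0$. Denote its norms by $p_0,\dots,p_j$, so that $p_0=r$ and $p_j=\kappa(v)$. The only other one exists for $j\ge M$ and branches into the modes $F_i$. Branching changes the last $M$ norms from $(v,\dots,v,\kappa(v))$ to $(\kappa(v),v,\dots,v)$. Both predictions therefore have the same cost.

Now wait once and then follow the modes $P_i$. The norms within the horizon are $r,p_0,\dots,p_{j-1}$, so the cost is lower by $\rho(\kappa(v))-\rho(r)\ge0$. Thus some minimizer begins by waiting, and the constant trajectory is a closed-loop solution.

If $N\le M(D(r)-1)$, then $\kappa(v)>\kappa(\alpha(v))\ge r$. In that case every minimizer begins by waiting. ∎

Theorems 9(i) and 10 together characterize when rescaling can guarantee asymptotic stability.

**Corollary 11.** *Fix data with $M\ge2$ and $\Delta\in(0,\infty]$. The following are equivalent.*

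1. *There are $\rho\in\mathcal K_\infty$ and $N\in\mathbb N^*$ such that Algorithm 4 is asymptotically $\omega$-stabilizing on $\mathcal X_\Delta$ for every system and fs-CLF with these data for which minimizers exist.*
2. *$D_\Delta<\infty$.*

*In this case, the least such horizon $N^*$ satisfies*
$$MD_\Delta<N^*\le5MD_\Delta.$$

The system in Theorem 10 depends on neither $\rho$ nor $N$. So the lower bound persists even if both may be tailored to the plant. In particular, the word "practical" in the general statement of [1] cannot be removed when $D(r)$ is unbounded near zero.

**Remark 12.** Consider the data of Theorem 9(iii) with $M\ge2$. We have $\kappa(c^Nr)\ge r$, and hence $D(r)>N$, whenever
$$r\le c^{aN/(1-a)}\qquad\text{or}\qquad r\ge c^{-bN/(b-1)}.$$
By Theorem 10, constant closed-loop solutions occur at all these levels for every $\rho$. The two scales in Theorem 9(iii) are therefore optimal, up to the constant $C$ and the loss of $\varepsilon$ in the exponent.

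For $\rho=\mathrm{id}$, waiting throughout the horizon at $[r,W_1]$ costs $Nr$, while leaving at once costs $r+\kappa(r)$. Waiting is thus optimal whenever $r\le(N-1)^{-1/(1-a)}$. Without rescaling, the worst-case residual level decays at most polynomially in $N$.

### 4.4. Comparison with powers of the fs-CLF

For linear data, the most obvious rescaling is $\rho(r)=r^p$. It keeps the data linear, so one can optimize the criterion of [4, 5] over $p$. The next result shows that this loses an unbounded factor compared with the staircase.

**Proposition 13.** *Consider linear data with $M\ge2$ and $cd\ge1$. Let $p>0$ and*
$$N\le\frac{MD}{128}\ln\frac{MD}{2}.$$
*Then there is a ray system for which $V$ is a fs-CLF with these data and Algorithm 4 with $\rho(r)=r^p$ has a nonzero constant closed-loop solution.*

*Proof.* By Theorem 10, we may assume $N>MD$. For $j\in\mathbb N$, put $w_j:=c^{pj/M}$ if $M\mid j$, and $w_j:=(dc^{\lfloor j/M\rfloor})^p$ otherwise. For $j\ge1$, let
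$$\gamma_j:=\sum_{i=0}^{j-1}w_i,\qquad\Pi_j:=\prod_{i=1}^{j}\frac{\gamma_{i+1}-1}{\gamma_i}.$$
The inequality $\Pi_{N-1}<1$ is the stability criterion given by [5, Theorem 5.4] for these bounds. We show that its failure produces a counterexample, and then that it fails.

*Step 1: if $\Pi_{N-1}\ge1$, the required system exists.* Take a cycle of modes $Z_0\to Z_1\to\dots\to Z_{M-1}\to Z_0$. Its first move multiplies the norm by $d$, its last move multiplies it by $c/d$, and the others preserve it.

Put $\lambda_j:=1/\Pi_j$ for $1\le j\le N-2$, and $\lambda_{N-1}:=1$. Add modes $B_1,\dots,B_{N-1}$ with the moves
$$[r,B_j]\to[dr,Z_1]\quad(j\ge1),\qquad[r,B_j]\to[(\lambda_{j-1}/\lambda_j)^{1/p}r,B_{j-1}]\quad(j\ge2),$$
and a waiting move at $B_{N-1}$. Entering or following the cycle shows that $V$ is a fs-CLF with the given data.

Start at $[1,B_{N-1}]$. A prediction that does not begin by waiting enters the cycle from some $B_j$. Its cost is
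$$\sum_{i=j}^{N-1}\lambda_i+\lambda_j(\gamma_{j+1}-1).$$
Induction on $j$ gives $(\gamma_{j+1}-1)/\Pi_j=1+\sum_{i=1}^{j-1}1/\Pi_i$. Since $\lambda_j\ge1/\Pi_j$ for all $j\le N-1$, the cost is at least $1+\sum_{i=1}^{N-1}\lambda_i$. This equals the cost of waiting once and then following the modes $B_i$. Hence some minimizer begins by waiting.

*Step 2: $\Pi_{N-1}\ge1$.* Let $\tau:=\ln d/\ln(1/c)\ge1$, $H:=M(\lfloor\tau/2\rfloor+1)$ and $Y:=d^p>1$. Then
$$\frac{MD}{2}\le H\le M\tau<N\le\frac{H\ln H}{64}.$$
Let $J$ be the set of indices $1\le i<H$ that are not divisible by $M$. We have $w_i\le Y$ for all $i$, and $w_i\ge\sqrt Y$ for $i\in J$.

Suppose first that $Y\ge16$. For $2\le j\le H$, at least half of the indices $1,\dots,j-1$ lie in $J$. Thus $\gamma_j\ge2j-1$, and so $(1-1/\gamma_j)^2\ge(2j-3)/(2j-1)$. For $j\ge H$ we have $\gamma_j\ge2H-1$. Consequently,
$$\Pi_{N-1}=\gamma_N\prod_{j=2}^N\Big(1-\frac1{\gamma_j}\Big)\ge\sqrt{2H-1}\,\Big(1-\frac1{2H-1}\Big)^N\ge\sqrt H\,e^{-N/H}\ge1.$$

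Now suppose that $Y<16$. The $i$th factor of $\Pi_{N-1}$ is $f_i:=1+(w_i-1)/\gamma_i$. With $z:=c^{p/M}$ we have $w_i\ge z^i$ and $\gamma_i\ge(1-z^i)/(1-z)$. Hence $f_i\ge z\ge Y^{-1/H}$ for all $i$.

For $i\in J$, the weighted arithmetic–geometric mean inequality and $1\le\gamma_i\le16i$ give
$$f_i\ge w_i^{1/\gamma_i}\ge Y^{1/(32i)}.$$
Pairing each multiple of $M$ up to $H$ with its predecessor shows that $\sum_{i\in J}1/i\ge\frac12\ln H$. Therefore
$$\ln\Pi_{N-1}\ge\Big(\frac{\ln H}{64}-\frac NH\Big)\ln Y\ge0.\qquad∎$$

**Example 14.** Let $M=3$, $c=1/2$ and $d=100$, so that $D=7$.

For the unscaled cost, (1) requires $N\ge3836$. A long horizon is indeed necessary for this cost. With $p=1$ we have $\gamma_2=101$ and $\gamma_6=301.5$, so
$$\Pi_{N-1}\ge301.5\Big(\frac{100}{101}\Big)^4\Big(1-\frac1{301.5}\Big)^{N-5}>1\qquad\text{for }6\le N\le1700.$$
By Step 1 above and Theorem 10, each horizon $N\le1700$ fails for some system with these data.

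In contrast, the staircase of Theorem 9 stabilizes all such systems for every $N\ge105$, and no rescaling does so for $N\le21$. The choice (P2) works for $N\ge126$ and has the nodes
$$\rho(128^k)=\Big(\frac54\Big)^k,\qquad\rho(114\cdot128^k)=\frac{526}{525}\Big(\frac54\Big)^k,\qquad k\in\mathbb Z.$$

## 5. Conclusions and outlook

For $M\ge2$, the data of a fs-CLF guarantee a globally stabilizing rescaling and horizon exactly when the recovery index is bounded. The shortest worst-case horizon then lies between $MD_\infty$ and $5MD_\infty$. An explicit staircase achieves the upper bound, using only the decay and overshoot bounds of the fs-CLF.

Several questions remain. We have not determined the best constant between $1$ and $5$. Our lower bounds use systems with finitely many inputs, and narrower classes such as linear systems may admit shorter horizons. The transient bounds in Theorem 9 depend on $N$ and can be large. Finally, the staircase is not convex, and our analysis assumes global minimizers. An extension to suboptimal solutions would be needed to judge when the shorter horizon also saves computation.
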